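# Sharp Simulation Schedules for the Almost-Sure Convergence of the Mini-Batch MCEM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Monte Carlo EM algorithm refreshes the E-step for a few observations at a time, using $M_k$ simulated latent variables for each of them at iteration $k$. It is known to converge almost surely when $\sum_k M_k^{-1/2}<\infty$. We determine how fast $M_k$ really has to grow when the parameter set is compact. For twice differentiable models, the condition is $\sum_k (\log M_k)/M_k<\infty$ with exact sampling, and $\sum_k(\log M_k)^2/M_k<\infty$ with geometrically ergodic MCMC. Suppose in addition that the likelihood has the Sard property, and that the derivatives of the complete log-likelihood grow at most like $(\log V)^s$, where $V$ is the drift function and $s>0$. The condition then drops to $M_k/(\log k)^{1+s}\to\infty$. We prove that each condition is sufficient, and we show by counterexamples that each is sharp for its class of models. No convexity, identifiability or exponential structure is assumed.

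## 1 Introduction

In a latent data model, the likelihood to be maximised over a set $\Theta$ is only available as an integral,

$$g(\theta)=\int_{\mathsf Z}f(z,\theta)\,\mu(\mathrm dz).$$

The EM algorithm (Dempster et al., 1977) repeatedly maximises the conditional expectation of $\log f$. When $f$ is a product of many factors, the incremental version of (Neal and Hinton, 1998) recomputes only some of the corresponding expectations at each iteration. It is an instance of the MISO scheme of (Mairal, 2015), and (Karimi et al., 2019) gave a rate for it.

When the expectations are intractable, the Monte Carlo EM (MCEM) algorithm (Wei and Tanner, 1990) replaces them by averages of $M_k$ draws. The reference result for the full-batch algorithm is due to (Fort and Moulines, 2003); see the review (Neath, 2013). It concerns a stabilised algorithm for curved exponential families. It requires $\sum_kM_k^{-q/2}<\infty$, where $q$ is the order of an available moment bound, and it gives convergence of the likelihood when the stationary values have empty interior. A non-decreasing schedule must therefore grow polynomially.

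The mini-batch MCEM (MBMCEM) algorithm was introduced in (Karimi et al., 2018), the starting point of this article. Theorem 2 of that paper needs neither an exponential family nor a condition on the stationary values. It states that the objective converges and that the iterates are asymptotically stationary, almost surely, for non-decreasing schedules such that

$$\sum_kM_k^{-1/2}<\infty. \tag{1}$$

The extension to general stochastic surrogates in (Karimi et al., 2022) keeps (1) for its almost-sure statement. The recent analysis of Monte Carlo majorisation-minimisation in (Buser et al., 2026) likewise asks for summable uniform errors. Other works reduce the simulation effort by changing the algorithm, through decreasing step sizes (Delyon et al., 1999; Kuhn et al., 2019) or variance reduction (Fort and Moulines, 2023).

We keep the algorithm and both conclusions of (Karimi et al., 2018), and replace (1) by the following conditions for compact $\Theta$.

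| Model | Sampler | Sharp condition |
|---|---|---|
| twice differentiable | exact | $\sum_k(\log M_k)/M_k<\infty$ |
| twice differentiable | geometrically ergodic | $\sum_k(\log M_k)^2/M_k<\infty$ |
| also Sard property, derivatives $O((1+\log V)^s)$ | geometrically ergodic | $M_k/(\log k)^{1+s}\to\infty$ |

Sharp means that for every non-decreasing schedule violating the condition, convergence fails almost surely for some model and sampler of the class. Over $K$ iterations, (1) costs at least of order $K^3$ draws. Up to logarithms, the first two conditions cost $K^2$ and the third costs $K$.

Some assumption beyond those of (Karimi et al., 2018) is unavoidable: we show that (1) is necessary under their assumptions alone. We also give a criterion for unbounded $\Theta$ which contains their theorem.

The gain comes from measuring the error differently. Monte Carlo noise can increase the Lyapunov function of (Neal and Hinton, 1998; Mairal, 2015) only by a maximised log-likelihood ratio, which is much smaller than the uniform error of the surrogate. We bound this ratio with a net argument that is classical for likelihood ratios (Wong and Shen, 1995).

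The third condition uses a level-crossing argument of the kind found in (Delyon et al., 1999; Fort and Moulines, 2003). Logarithmic conditions are known for stochastic approximation (Benaïm, 1999), and the exponent $1/(1+s)$ appears in concentration inequalities for Markov chains (Adamczak and Bednorz, 2015). The new difficulty is that an observation may wait of order $\log k$ iterations to be refreshed, while the errors accumulate.

Section 2 states the assumptions and the results for twice differentiable models. Section 3 treats polylogarithmic schedules, and Section 4 gives two examples. All proofs are in Section 5.

## 2 Convergence of the mini-batch MCEM algorithm

### 2.1 Model assumptions and notation

**M1.** *$\Theta$ is a closed convex subset of $\mathbb R^d$ with more than one point.*

For $1\le i\le N$, let $f_i(\cdot,\theta)$ be a positive integrable function on a $\sigma$-finite measure space $(\mathsf Z_i,\mu_i)$. Set

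$$\ell_i(\theta)=-\log\int f_i(z,\theta)\,\mu_i(\mathrm dz),\qquad p_i(z,\theta)=f_i(z,\theta)e^{\ell_i(\theta)},\qquad \ell=\sum_{i=1}^N\ell_i .$$

The aim is to minimise $\ell$. We write $\pi_{i,\theta}$ for the probability with density $p_i(\cdot,\theta)$.

**M2.** *There is $\rho>0$ such that the following hold for each $i$ on $\mathcal T=\{\vartheta:\operatorname{dist}(\vartheta,\Theta)<\rho\}$.*

*a. The functions $\ell_i$ and $\log f_i(z,\cdot)$ are twice differentiable, and $\nabla^2\ell_i$ is bounded.*

*b. $|\nabla^2\log f_i(z,\cdot)|\le\phi_i(z)$, where $\phi_i\ge1$ and $\sup_{\theta\in\Theta}\pi_{i,\theta}(\phi_i)<\infty$.*

*c. $\nabla\log f_i(\cdot,\theta)$ is $\pi_{i,\theta}$-integrable for $\theta\in\Theta$.*

**M3.** *$\ell$ is bounded from below on $\Theta$.*

These are the model assumptions of (Karimi et al., 2018) in the form needed here. We impose the bounds on a neighbourhood of fixed width because the proof, like theirs, evaluates a divergence outside $\Theta$.

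A *batch* of size $M$ for index $i$ at $\theta$ is a Markov chain $z^0,\dots,z^{M-1}$ with initial law $\lambda_{i,\theta}$ and a kernel $P_{i,\theta}$ leaving $\pi_{i,\theta}$ invariant. Its law and expectation are $\mathbb P_{i,\theta}$ and $\mathbb E_{i,\theta}$. Sampling is *exact* if the draws are independent with law $\pi_{i,\theta}$. A *schedule* is a deterministic sequence of integers $M_k\ge2$, not necessarily monotone.

**Algorithm 1 (MBMCEM).**

*Initialisation:* for each $i$, store a batch of size $M_0$ drawn at $\theta^0\in\Theta$.

*Iteration $k\ge 1$:*

1. Draw $I_k$ uniformly among the subsets of $\{1,\dots,N\}$ of size $p$, independently of the past.
2. Independently for each $i\in I_k$, replace the stored batch by a batch of size $M_k$ drawn at $\theta^{k-1}$.
3. Choose $\theta^k\in\arg\min_\Theta\sum_i\hat Q_i^k$, where $\hat Q^k_i(\vartheta)$ is the average of $-\log f_i(\cdot,\vartheta)$ over the batch stored for $i$.

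We assume that the minimum is attained. Ties may be broken by any measurable rule depending on the history. Let $\mathcal F_k$ be the history up to iteration $k$, and define

$$\sigma(\theta)=\sup_{\vartheta\in\Theta\setminus\{\theta\}}\frac{\langle\nabla\ell(\theta),\theta-\vartheta\rangle^+}{|\theta-\vartheta|}.$$

This function is lower semicontinuous, and its zeros are the stationary points. We say that the algorithm *converges* if

(i) $\ell(\theta^k)$ has a finite limit;

(ii) $\sigma(\theta^k)\to0$.

Property (ii) is the Asymptotic Stationary Point Condition.

### 2.2 A general criterion

To a batch of size $M$ for index $i$ at $\theta$ we attach the functions

$$\hat h(\vartheta)=\frac1M\sum_{m<M}\log\frac{p_i(z^m,\theta)}{p_i(z^m,\vartheta)},\qquad h(\vartheta)=\mathrm{KL}(\pi_{i,\theta}\,\|\,\pi_{i,\vartheta}),$$

and the errors

$$\Delta_M=\sup_\Theta\big(|\hat h-h|+|\nabla\hat h-\nabla h|\big),\qquad W_M=\sup_\Theta(-\hat h).$$

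Since $\hat h(\theta)=0$ and $h\ge0$, we have $0\le W_M\le\Delta_M$.

**Proposition 1.** *Assume M1–M3. Algorithm 1 converges almost surely if, for every $\varepsilon>0$,*

$$\sum_k\sup_{i,\theta}\mathbb P_{i,\theta}(\Delta_{M_k}>\varepsilon)<\infty\qquad\text{and}\qquad\sum_k\sup_{i,\theta}\mathbb E_{i,\theta}[W_{M_k}\wedge1]<\infty .$$

*Proof.* See Section 5.1. □

The sampler assumption of (Karimi et al., 2018) says that the batch averages of $\log f_i$ and $\nabla\log f_i$ have expected uniform errors $O(M^{-1/2})$. It gives $\mathbb E_{i,\theta}\Delta_M\le CM^{-1/2}$, so Proposition 1 recovers their theorem. No better schedule follows from that assumption.

**Proposition 2.** *There is a model, with a sampler, satisfying M1–M3 and the sampler assumption of (Karimi et al., 2018), for which (ii) fails almost surely whenever (1) fails.*

*Proof.* See Section 5.6. □

### 2.3 Exact and geometrically ergodic samplers

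Write $\|\nu\|_V=\sup_{|q|\le V}|\nu(q)|$. The function $\phi_i$ of M2 may be enlarged in the next assumption.

**M4.** *There are functions $V_i\ge1$ and constants $C<\infty$, $\varrho\in(0,1)$ such that, for all $i$, $z$, $n$ and $\theta\in\Theta$,*

$$|\nabla\log f_i(z,\theta)|\le\phi_i(z)\le V_i(z)^{1/2},$$

$$\|P^n_{i,\theta}(z,\cdot)-\pi_{i,\theta}\|_{V_i}\le C\varrho^nV_i(z),\qquad \lambda_{i,\theta}(V_i)+\pi_{i,\theta}(V_i)\le C.$$

For exact sampling, take $V_i=\phi_i^2$. Then M4 only asks for an envelope with bounded second moments.

**Remark 1.** We verify M4 with (Baxendale, 2005, Theorem 1.1). Suppose that for a set $\mathsf C$, a probability $\nu$ and constants $\epsilon>0$, $\lambda<1$, $K<\infty$:

- $P(z,\cdot)\ge\epsilon\nu$ on $\mathsf C$, and $\nu(\mathsf C)\ge\epsilon$;
- $PV\le\lambda V$ off $\mathsf C$, and $PV\le K$ on $\mathsf C$.

Then $\|P^n(z,\cdot)-\pi\|_V\le C\varrho^nV(z)$, with $C$ and $\varrho<1$ depending only on $\epsilon,\lambda,K$.

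**Theorem 1.** *Assume M1–M4 with $\Theta$ compact. Let $\gamma=1$ if sampling is exact, and $\gamma=2$ otherwise. Algorithm 1 converges almost surely if*

$$\sum_k\frac{(\log M_k)^\gamma}{M_k}<\infty. \tag{2}$$

*Proof.* See Section 5.2. □

Both powers of the logarithm are needed, even for the ordinary MCEM algorithm.

**Theorem 2.** *Let $\gamma\in\{1,2\}$ and let $r\ge2$ be an integer. There are a dimension $d$, a model with $N=p=1$ and $\Theta=[0,1]^d$, and a sampler, exact if $\gamma=1$, such that:*

*(a) M1–M4 hold, and $f(z,\cdot)$ and $\ell$ are of class $C^r$;*

*(b) for every schedule with $M_k\to\infty$ that violates (2), almost surely $\ell(\theta^k)$ has no limit.*

*Proof.* See Section 5.3. □

Schedules that do not tend to infinity are ruled out by Theorem 4(b) below. Compactness can be relaxed as follows.

**Proposition 3.** *Assume M1–M3 and (2), and suppose that M4 holds on every compact convex subset of $\Theta$.*

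*(a) Algorithm 1 converges almost surely on the event $\{\sup_k|\theta^k|<\infty\}$.*

*(b) This event has probability one if sampling is exact, $\sup_{i,\theta}\pi_{i,\theta}(|\nabla\log p_i(\cdot,\theta)|)<\infty$, and $\ell(\theta)\ge c_0\log(1+|\theta|)-C$ for some $c_0>0$ and $C$.*

*Proof.* See Section 5.4. □

## 3 Convergence with polylogarithmic schedules

**M5.** *There are $s>0$ and $C$ such that $\phi_i\le C(1+\log V_i)^s$ for all $i$.*

**M6.** *The set $\{\ell(\theta):\theta\in\Theta,\ \sigma(\theta)=0\}$ has empty interior.*

Assumption M6 holds if there are countably many stationary points. It also holds if $\Theta$ is a polytope and $\ell$ is of class $C^d$, by the Morse–Sard theorem applied on each face.

**Theorem 3.** *Assume M1–M6 with $\Theta$ compact. Algorithm 1 converges almost surely if*

$$\frac{M_k}{(\log k)^{1+s}}\to\infty. \tag{3}$$

*If the $\phi_i$ are bounded, it is enough that $M_k/(\log k\,(\log\log k)^2)\to\infty$.*

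*Proof.* See Section 5.5. □

**Theorem 4.** *In each case below there is a model with $N=p=1$, $\Theta=[0,1]$ and $\ell$ analytic and strongly convex, satisfying M1–M6, for which (ii) fails almost surely.*

*(a) The exponent $s>0$ is given, and the schedule is non-decreasing and violates (3).*

*(b) Either $\liminf M_k<\infty$, or the schedule is non-decreasing and $\liminf M_k/\log k<\infty$. In this case sampling is exact and the latent variable takes two values.*

*Proof.* See Section 5.6. □

## 4 Examples

We return to the two models considered in (Karimi et al., 2018).

### 4.1 A linear mixed effects model

Let $y_i=A_i\theta+B_iz_i+\epsilon_i$ with $\theta\in\mathbb R^d$. The variables $z_i$ and $\epsilon_i$ are independent centred Gaussians with known invertible covariances, and $\sum_iA_i^\top A_i$ is invertible.

Here $\hat h-h$ is affine in $\vartheta$, and it is almost surely non-constant when the posterior depends on $\theta$. A uniform error bound over $\mathbb R^d$ therefore cannot hold. Proposition 3 nevertheless applies with exact sampling. Indeed, $\nabla^2\log f_i$ is constant, $\ell$ is a positive definite quadratic, and the law of $\nabla\log p_i(\cdot,\theta)$ under $\pi_{i,\theta}$ is a fixed Gaussian.

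### 4.2 Logistic regression with random effects

Here $f_i(z,\theta)=w_i(z)q_\theta(z)$, where $w_i\in(0,1]$ is the logistic likelihood and $q_\theta$ is a Gaussian density with diagonal covariance. Let the means and the positive variances range over a compact box. Use the independence Metropolis–Hastings sampler with proposal and initial law $q_\theta$.

A proposal $z'$ is accepted with probability at least $w_i(z')$. Hence $P_{i,\theta}(z,\cdot)\ge\epsilon\pi_{i,\theta}$, where $\epsilon=\min_{i,\theta}e^{-\ell_i(\theta)}$. For $V=C\exp(a|z|^2)$ with $a$ small, we get $P_{i,\theta}V\le(1-\epsilon)V+C'$.

Remark 1, applied to a large sublevel set of $V$, gives M4. Since $\phi_i=O(1+|z|^2)$, M5 holds with $s=1$. Since $\ell$ is smooth, M6 holds. Thus $M_k/(\log k)^2\to\infty$ suffices, whereas (1) excludes even $M_k\sim k^2$.

## 5 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\theta$, $M$ or $k$.

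### 5.1 Proof of Proposition 1

Let $\hat h^k_i$ and $h^k_i$ be the functions attached to the batch stored for $i$ after iteration $k$. Let $e_k$ be the sum of the errors $\Delta$ of these $N$ batches. Let $\omega_k$ be the sum of the errors $W$ of the $p$ batches drawn at iteration $k$. Set

$$U_k=\ell(\theta^k)+\sum_i\hat h_i^k(\theta^k).$$

Up to a constant, $\hat Q^k_i=\ell_i+\hat h^k_i$. So $\theta^k$ minimises $\ell+\sum_i\hat h_i^k$. Moreover $\hat h^k_i(\theta^{k-1})=0$ for $i\in I_k$. Comparing $\theta^k$ with $\theta^{k-1}$ gives

$$U_k\le U_{k-1}-\sum_{i\in I_k}\hat h_i^{k-1}(\theta^{k-1}). \tag{4}$$

A batch appears in (4) only when it is discarded, which happens once. Therefore

$$U_{k'}-U_{k-1}\le e_{k-1}+\sum_{j=k}^{k'}\omega_j\qquad(k\le k'). \tag{5}$$

By M2, each $h$ is finite and non-negative on $\mathcal T$, with a $C$-Lipschitz gradient. A step of length $t<\rho$ against the gradient shows that $|\nabla h|\le h/t+Ct$ on $\Theta$. The first-order condition at $\theta^k$ gives $\sigma(\theta^k)\le|\sum_i\nabla\hat h_i^k(\theta^k)|$. With $H_k=\sum_ih^k_i(\theta^k)$, we obtain for every $t\in(0,\rho)$

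$$|U_k-\ell(\theta^k)|\le H_k+e_k,\qquad\sigma(\theta^k)\le e_k+H_k/t+Ct. \tag{6}$$

**Lemma 1.** *If almost surely $e_k\to0$ and $U_k$ has a finite limit, then Algorithm 1 converges almost surely.*

*Proof.* By (4),

$$0\le\sum_{i\in I_k}h_i^{k-1}(\theta^{k-1})\le U_{k-1}-U_k+e_{k-1}\to0.$$

Fix $i$ and $\varepsilon>0$, and let $A_k=\{h_i^{k-1}(\theta^{k-1})>\varepsilon\}\in\mathcal F_{k-1}$. Only finitely many of the events $A_k\cap\{i\in I_k\}$ occur. Their conditional probabilities are $(p/N)\mathbb 1_{A_k}$. By the conditional Borel–Cantelli lemma, only finitely many $A_k$ occur. Thus $H_k\to0$, and (6) gives (i) and (ii). □

Every index is refreshed infinitely often, so the first condition of Proposition 1 gives $e_k\to0$ almost surely. The second gives $\sum_{j\ge k}\omega_j\to0$ almost surely. By (5), $\limsup U_k$ is less than $+\infty$ and is at most $\liminf U_k$. Finally $U_k\ge\inf_\Theta\ell-e_k$. Hence $U_k$ has a finite limit, and Lemma 1 applies. □

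### 5.2 Proof of Theorem 1

We consider one batch and drop the indices $i$ and $\theta$. By M4, $P^nV\le C\varrho^nV+C$ and $\sup_m\mathbb EV(z^m)\le C$.

**Lemma 2.** *Assume M4. The following hold for $M\ge1$ and $B\ge1$, with constants independent of $q$ and $B$.*

*(a) If $|q|\le V^{1/2}$, then $\mathbb E\big(\sum_{m<M}(q(z^m)-\pi(q))\big)^2\le CM$.*

*(b) If $|q|\le V^{1/2}\wedge B$ and $0<\varepsilon\le1$, then*

$$\mathbb E\exp\Big\{\frac{c_\varepsilon}B\sum_{m<M}\big(q(z^m)-\pi(q)-\varepsilon\big)\Big\}\le C_\varepsilon .$$

*(c) There is $C_0$ such that, if $q\le B$, $\pi(e^q)\le1$ and $b=\lceil C_0(B+\log M)\rceil$, then $\varrho^b\le M^{-2}$ and*

$$\mathbb E\exp\Big\{\frac1b\sum_{b\le m<M}q(z^m)\Big\}\le C .$$

*Proof.* (a) The Cauchy–Schwarz inequality gives

$$|P^nq(z)-\pi(q)|\le\big(2\|P^n(z,\cdot)-\pi\|_V\big)^{1/2}\le C\varrho^{n/2}V(z)^{1/2}.$$

So the product of two terms at lag $n$ has expectation $O(\varrho^{n/2})$. Summing proves (a).

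(b) Let $S$ be the sum of the first $n$ terms $q(z^m)-\pi(q)-\varepsilon$, and let $\mathbb E_z$ refer to the chain started at $z$. There is $C_1$ such that, for all large $n$,

$$\mathbb E_zS\le-n\varepsilon+C_1V(z),\qquad\mathbb E_zS^2\le C_1n^2V(z),\qquad P^nV\le V/4+C_1 .$$

Fix such an $n\ge8C_1^2/\varepsilon$, and put $t=1/(6n^2B)$ and $\Phi=1+4tC_1V$. Since $|tS|\le1/2$, we have $e^{tS}\le\min(2,\,1+tS+t^2S^2)$. Hence

$$\mathbb E_z[e^{tS}\Phi(z^n)]\le1-tn\varepsilon+2tC_1V(z)+8tC_1\big(V(z)/4+C_1\big)\le\Phi(z).$$

Iterate over blocks of length $n$. The last incomplete block contributes a factor at most 2. The expectation in (b), with $c_\varepsilon=1/(6n^2)$, is thus at most $2\lambda(\Phi)$.

(c) Put $a=e^{-B}/M$ and $\Phi=1+aV$, so that $e^q\Phi\le2e^BV$. For $C_0$ large,

$$P^b(e^q\Phi)\le\pi(e^q\Phi)+Ce^B\varrho^bV\le1+\pi(V)/M+aV\le(1+C/M)\Phi .$$

For $0\le m_0<b$, let $S_{m_0}$ be the sum of $q(z^m)$ over $b\le m<M$ with $m\equiv m_0\pmod b$. Iteration gives $\mathbb Ee^{S_{m_0}}\le(1+C/M)^M\,\mathbb E\Phi(z^{m_0})\le C$. We conclude with the convexity inequality $\exp(b^{-1}\sum_{m_0}S_{m_0})\le b^{-1}\sum_{m_0}e^{S_{m_0}}$. □

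**Lemma 3.** *Assume M1–M4 with $\Theta$ compact. For $M\ge2$,*

$$\mathbb P(\Delta_M>\varepsilon)\le C_\varepsilon/M,\qquad\mathbb E[W_M\wedge1]\le C(\log M)^\gamma/M .$$

*Proof.* Write $\bar q$ for the batch average of $q$. Put $q_\vartheta=\log(p(\cdot,\vartheta)/p(\cdot,\theta))$, so that $\hat h(\vartheta)=-\bar q_\vartheta$ and $\pi(e^{q_\vartheta})=1$. On $\Theta$, the function $q_\vartheta$ and its first two derivatives in $\vartheta$ are bounded by $C\phi$.

On the event $\{\bar\phi\le\pi(\phi)+1\}$, both $\hat h-h$ and its gradient are $C$-Lipschitz. Evaluating them on a finite net shows that

$$\{\Delta_M>\varepsilon\}\text{ is covered by at most }C_\varepsilon\text{ events }\{|\bar q-\pi(q)|>c_\varepsilon\}\text{ with }|q|\le\phi. \tag{7}$$

Lemma 2(a) now gives the first bound.

Let $\mathcal N$ be a $1/M$-net of $\Theta$ with $|\mathcal N|\le CM^d$. Then

$$MW_M\le\max_{\vartheta\in\mathcal N}\sum_{m<M}q_\vartheta(z^m)+C\bar\phi .$$

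With exact sampling, the exponential of each sum has mean one. By Jensen's inequality, the maximum has mean at most $\log|\mathcal N|$. This settles the case $\gamma=1$.

In general, take $B\ge1$ and $b$ as in Lemma 2(c), and set

$$X=\max_{\vartheta\in\mathcal N}\Big(\frac1b\sum_{b\le m<M}q_\vartheta(z^m)\wedge B\Big)^+ .$$

Then $\mathbb Ee^X\le CM^d$. On the event that $q_\vartheta(z^m)\le B$ for all $\vartheta\in\mathcal N$ and $b\le m<M$, we have

$$MW_M\le bX+C\sum_{m<b\wedge M}\phi(z^m)+C\bar\phi. \tag{8}$$

Choose $B=(d+2)\log M$. Markov's inequality gives $\pi(q_\vartheta>B)\le e^{-B}$. So this event fails with probability at most $M(|\mathcal N|e^{-B}+C\varrho^b)\le C/M$. Since $b$ and $\mathbb EX$ are $O(\log M)$, the right side of (8) has mean $O((\log M)^2)$. □

Theorem 1 follows from Lemma 3 and Proposition 1. □

### 5.3 Proof of Theorem 2

We build a model whose objective is close to a multiple of $\cos2\pi u$, for an angle $u$. Rare draws move the M-step forward in $u$ by an amount of order $(\log M)^\gamma/M$ on average, whatever the slope of the objective. If (2) fails, the angle turns forever.

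Narrow likelihood spikes are a classical way to mislead maximum likelihood. The smoothing below follows the counterexamples to Sard's theorem of (Whitney, 1935; Grinberg, 1985). A Whitney-type construction was also used for the subgradient method in (Ríos-Zertuche, 2020).

#### 5.3.1 From Hölder models to smooth models

**Lemma 4.** *Let $\mathsf X\subset[0,1]^2$ be compact and non-empty. Let $F$ be measurable, with $|F(z,\xi)-F(z,\xi')|\le L(z)|\xi-\xi'|^\alpha$ on $\mathsf X$, where $L\ge1$ and $0<\alpha\le1$. There are $d=d(r,\alpha)$, a compact set $S\subset[0,1]^d$, a continuous surjection $\chi:S\to\mathsf X$ and a measurable function $\tilde F$ such that:*

*(a) $\tilde F(z,\cdot)$ is $C^r$ on $\mathbb R^d$, and its derivatives of orders $1$ to $r$ are $O(L(z))$ on bounded sets;*

*(b) $\tilde F(z,\vartheta)=F(z,\chi(\vartheta))$ for $\vartheta\in S$;*

*(c) for $\vartheta\notin S$, there is $\vartheta^*\in S$ with $\tilde F(z,\vartheta)<\tilde F(z,\vartheta^*)$ for all $z$.*

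*Proof.* Choose $n$ with $2^{n\alpha}\ge3^{r+1}$, and let $\mathcal C$ be the middle-thirds Cantor set. The $l$-th ternary digits of a point of $\mathcal C^n$ encode an integer $a_l\in\{0,\dots,2^n-1\}$. The map $\chi_0=\sum_la_l2^{-nl}$ sends $\mathcal C^n$ onto $[0,1]$. Two points whose digits first differ at place $l$ are at least $3^{-l}$ apart, and their images are at most $2^{-n(l-1)}$ apart.

Take $d=2n$, $\chi=\chi_0\times\chi_0$ and $S=\chi^{-1}(\mathsf X)$. Then

$$|F(z,\chi(\vartheta))-F(z,\chi(\vartheta'))|\le CL(z)|\vartheta-\vartheta'|^{r+1}\qquad(\vartheta,\vartheta'\in S).$$

Let $(\varphi_Q)$ be a Whitney partition of unity of $\mathbb R^d\setminus S$ (Stein, 1970, Chapter VI, §1). It is smooth, non-negative and locally finite, with bounded overlap. There are lengths $l_Q$ such that $|\partial^\nu\varphi_Q|\le C_\nu l_Q^{-|\nu|}$, the support of $\varphi_Q$ has diameter at most $Cl_Q$, and its points are at distance between $cl_Q$ and $Cl_Q$ from $S$.

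Let $\vartheta_Q\in S$ be a point nearest to that support. Define $\tilde F$ by (b) on $S$, and elsewhere by

$$\tilde F(z,\vartheta)=\sum_Q\varphi_Q(\vartheta)\big[F(z,\chi(\vartheta_Q))-C_1L(z)\,l_Q^{r+1}\big].$$

Let $\vartheta^*\in S$ be nearest to $\vartheta\notin S$, and put $t=|\vartheta-\vartheta^*|$. If $\vartheta$ is in the support of $\varphi_Q$, then $|\vartheta_Q-\vartheta^*|\le Ct$. For $C_1$ large, the bracket minus $\tilde F(z,\vartheta^*)$ therefore lies in $[-CL(z)t^{r+1},0)$. This proves (c).

Since $\sum_Q\partial^\nu\varphi_Q=0$, it also gives $|\partial^\nu\tilde F(z,\vartheta)|\le CL(z)t^{r+1-|\nu|}$ for $1\le|\nu|\le r$. Moreover $|\tilde F(z,\vartheta)-\tilde F(z,\vartheta')|\le CL(z)|\vartheta-\vartheta'|^{r+1}$ for all $\vartheta$ and all $\vartheta'\in S$. By induction on the order, the derivatives of orders $1$ to $r$ exist on $S$, vanish there and are continuous. □

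#### 5.3.2 The model and the sampler

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|v\|$ be the distance from $v$ to $\mathbb Z$. The square root of a doubling metric admits a bi-Lipschitz embedding in a Euclidean space (Assouad, 1983). So there are $\Gamma:\mathbb T\to\mathbb R^{d_0}$ and $D\ge1$ with

$$\|u-v\|\le|\Gamma(u)-\Gamma(v)|^2\le D\|u-v\| .$$

Put $\kappa=1/200$ and $w_0=1/(100D)$. Let $j_0$ be a sufficiently large fixed integer. For $j\ge j_0$, set

$$a_j=j^{1/4},\qquad b_j=j^{\gamma-1},\qquad n_j=\lceil2^jj^{-\gamma}\rceil,\qquad\epsilon_j=2^{-4j}.$$

Let $\psi_j$ be the probability density on $\mathbb T$ proportional to $\exp(a_j\cos2\pi v)$, and define the spike

$$\tau_j(v)=\frac j{20}\Big(1-\frac{\|v+w_0\|}{\epsilon_j}\Big)^+ .$$

For $j_0$ large, we have

$$|\log\psi_j|+\tau_j\le\frac j{10},\qquad1\le\int\psi_je^{\tau_j}\le2,\qquad n_jb_j2^{-j}\le\frac2j,\qquad n_{j+1}\ge\frac32n_j,\qquad\epsilon_j\le\frac{w_0}4 .$$

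The latent variable is $z=(x,y)$, with $x\in\mathbb R^{d_0}$. The component $y$ is either a point $o$ or a triple $(j,w,l)$, with $j\ge j_0$, $w\in\mathbb T$ and $l\in\{1,\dots,b_j\}$. We call $j$ the *level*, and give $o$ the level 0. The measure $\mu$ is a product. Its first factor is the standard Gaussian law. Its second factor gives mass one to $o$ and equals $2^{-j}\mathrm dw$ on each circle $(j,\cdot,l)$.

For $u\in[0,1]$ and $J\in\{j_0,j_0+1,\dots,\infty\}$, define

$$F(z;u,J)=\langle x,\Gamma(u)\rangle-\tfrac12|\Gamma(u)|^2-\kappa\cos2\pi u-2^{-J}+G(y;u,J),$$

where $G(o;u,J)=0$ and

$$G((j,w,l);u,J)=\log\psi_j(w-n_ju)+\mathbb 1_{\{j=J\}}\tau_j(w-n_ju).$$

The function $F$ is 1-periodic in $u$. Identify $(u,J)$ with $(u,2^{-J})\in[0,1]^2$. At level $j$, the function $G$ is bounded by $j$ and is $C2^{6j}$-Lipschitz. So Lemma 4 applies with $\alpha=1/(50r)$ and $L(z)=C(1+|x|+2^{j/(8r)})$. We take $f=e^{\tilde F}$.

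By Lemma 4, $f\le Ce^{C|x|+j/10}$. On bounded sets, the derivatives of $f$ up to order $r$ are dominated by $CL^re^{C|x|+j/10}$, which is $\mu$-integrable. Hence $\ell$ is $C^r$, and M1–M3 hold with $\phi=CL$.

Set $V_0(o)=1$, $V_0(j,w,l)=2^{(j+l)/4}\le2^{j/2}$ and $V=C(1+|x|^2+V_0(y))$. Then $\phi^2\le V$, and the bound on $f$ gives $\sup_\theta\pi_\theta(V)<\infty$.

Suppose that $\theta\in S$ corresponds to $(u,J)$. Under $\pi_\theta$, the components $x$ and $y$ are independent, $x\sim\mathcal N(\Gamma(u),I)$, and $y$ has density $e^G/Z$, where $1\le Z\le1+2\sum_{j\ge j_0}b_j2^{-j}$. For $j_0$ large, it follows that $Z\le2$ and

$$|\ell(\theta)-\kappa\cos2\pi u|\le\kappa/4. \tag{9}$$

If $\gamma=1$ or $\theta\notin S$, we sample exactly. Otherwise we start from $\pi_\theta$, redraw $x$ independently at each step, and move $y$ as follows.

- From $o$, it jumps to $(j,\mathrm dw,b_j)$ with probability $2^{-j}e^G\mathrm dw$, and otherwise stays at $o$.
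- From $(j,w,l)$, it moves to $(j,w,l-1)$ if $l>1$, and to $o$ if $l=1$.

This kernel preserves the posterior, because $G$ does not depend on $l$. It satisfies $P(o,\{o\})\ge1/2$, $PV_0(o)\le C$, and $PV_0\le2^{-1/4}V_0$ off $o$. Remark 1 gives the ergodicity bound for $y$, and hence M4 for $(x,y)$. This proves part (a) of the theorem.

#### 5.3.3 One iteration

By Lemma 4(c), $\theta^k\in S$ for $k\ge1$, and the M-step maximises $\sum_mF(z^m;\cdot)$. Fix the current state $(u,J)$. Write any maximiser as $(u+\hat\delta,\hat J)$, with $|\hat\delta|\le1/2$ and addition modulo one. Set $j_*=\lfloor\log_2M\rfloor$ and $\Lambda=j_*^\gamma$.

**Lemma 5.** *As $M\to\infty$, uniformly in $(u,J)$ and in the choice of the maximiser,*

$$\mathbb E|\hat\delta|\ge c\Lambda/M,\qquad\mathbb E\hat\delta^-+\mathbb P(|\hat\delta|>1/3)=o(\Lambda/M).$$

*Proof.* For a draw $y^m=(j,w,l)$, call $v_m=w-n_ju$ its *offset*. Decompose

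$$\sum_m\big[F(z^m;u+\delta,j)-F(z^m;u,\infty)\big]=R(\delta)+K(\delta,j),$$

where $K(\delta,\infty)=0$ and, for finite $j$,

$$K(\delta,j)=\sum_{m\text{ of level }j}\tau_j(v_m-n_j\delta)-M2^{-j}.$$

Note that $R(0)=0$.

*Step 1: the term $R$.* We show that there is $Y\ge0$ with $\mathbb EY=o(\Lambda)$ such that

$$-DM|\delta|-Y\le R(\delta)\le-M|\delta|/8+Y\qquad(|\delta|\le1/2). \tag{10}$$

Let $\eta=\Gamma(u+\delta)-\Gamma(u)$. The Gaussian terms contribute $\sqrt M\langle\xi,\eta\rangle-M|\eta|^2/2$, with $\xi$ standard Gaussian. This lies between $-\frac34DM|\delta|-|\xi|^2$ and $-\frac14M|\delta|+|\xi|^2$. The term in $\kappa$ contributes at most $M|\delta|/16$ in absolute value.

The rest of $R$ is $\sum_ja_j\operatorname{Re}(T_j\zeta_j)$, where

$$T_j=\sum_{m\text{ of level }j}e^{2\pi\mathrm iv_m},\qquad\zeta_j=e^{-2\pi\mathrm in_j\delta}-1 .$$

We have $|\operatorname{Re}\zeta_j|=|\zeta_j|^2/2$ and $|\zeta_j|\le\min(2,2\pi n_j|\delta|)$. Since $n_j$ grows geometrically, $\sum_j|\zeta_j|^2/n_j\le C_2|\delta|$ for an absolute constant $C_2$.

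By stationarity, $|\mathbb ET_j|\le2Mb_j2^{-j}$. Since $\psi_j$ is even, only the spike contributes to the imaginary part, so $|\operatorname{Im}\mathbb ET_j|\le2M\epsilon_j$. For $j_0$ large, therefore,

$$\Big|\sum_ja_j\operatorname{Re}(\zeta_j\,\mathbb ET_j)\Big|\le M|\delta|\Big(2C_2j_0^{-3/4}+4\pi\sum_{j\ge j_0}a_j\epsilon_jn_j\Big)\le\frac{M|\delta|}{32}.$$

Put $D_j=|T_j-\mathbb ET_j|$. Then $\mathbb ED_j^2\le CMb_j^22^{-j}$. For $\gamma=1$ this follows from independence. For $\gamma=2$, the covariance at lag $n$ is at most $Cb_j2^{-j}\min(1,\varrho^n2^{j/2})$ in modulus, and the sum of these bounds over $n$ is $O(b_j^22^{-j})$.

For $j>j_*$ we use $|\zeta_j|\le2$. For $j\le j_*$ we use

$$a_jD_j|\zeta_j|\le\frac{M|\zeta_j|^2}{32C_2n_j}+\frac{8C_2a_j^2n_jD_j^2}M .$$

Adding the contributions gives (10), with

$$Y=|\xi|^2+\frac{8C_2}M\sum_{j\le j_*}a_j^2n_jD_j^2+2\sum_{j>j_*}a_jD_j .$$

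Finally,

$$\mathbb EY\le C+C\sum_{j\le j_*}j^{\gamma-3/2}+C\sum_{j>j_*}j^{\gamma-3/4}2^{(j_*-j)/2}=O(j_*^{\gamma-1/2}).$$

*Step 2: the term $K$.* Say that a *visit* starts at time $m$ if $y^m=(j,w,l)$ and either $m=0$ or $l=b_j$. A visit supplies at most $b_j$ draws, all with the same offset. Given the past, a visit of level $j$ starts at time $m$ with offset in $\mathrm dv$ with probability at most $b_j2^{-j}e^{j/10}\mathrm dv\le\mathrm dv$. Over all offsets, this probability is at most $2^{1-j}$ for $m\ge1$, and at most $b_j2^{1-j}$ for $m=0$.

Let $N_j$ be the largest number of visits of level $j$ whose offsets lie in one arc of length $2\epsilon_j$. Every such arc lies in one of $1/\epsilon_j$ fixed arcs of length $3\epsilon_j$. Hence

$$\mathbb Ee^{jN_j}\le\epsilon_j^{-1}(1+3\epsilon_je^j)^M\le\exp(3j+M4^{-j}).$$

So $\mathcal E=\log\big(1+\sum_j\exp(jN_j-4j-M4^{-j})\big)$ satisfies $\mathbb Ee^{\mathcal E}\le2$, and

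$$K(\delta,j)\le b_jjN_j-M2^{-j}\le j^\gamma(4+\mathcal E)-M2^{-j-1}. \tag{11}$$

Let $j_{\max}$ be the highest level in the batch. Then $\mathbb P(j_{\max}\ge j)\le C(M+j)2^{-j}$. Since $K\le0$ at levels that are not visited, $K\le\bar K:=j_{\max}^\gamma(4+\mathcal E)$ everywhere. The two tail bounds give $\mathbb E\bar K^2\le C\Lambda^2$.

The maximum of $R+K$ is non-negative, so (10) yields

$$M|\hat\delta|\le8(Y+\bar K). \tag{12}$$

In particular, $\mathbb P(|\hat\delta|>1/3)\le C\,\mathbb EY/M+C\Lambda^2/M^2=o(\Lambda/M)$.

*Step 3: backward moves.* Let $\mathsf A$ be the event on which $j_{\max}\le2j_*$, $\mathcal E\le j_*$, $Y\le\Lambda/100$, and $\|v_m\|\le w_0/4$ for every draw whose level $j\ge j_0$ satisfies $M2^{-j}\le j_*^4$.

For large $M$, these levels exceed $j_*/2$. The expected number of draws violating the last requirement is at most the sum over these levels of $Mb_j2^{-j}(Ce^{-ca_j}+2\epsilon_je^{j/10})$. This is $O(j_*^5\exp(-cj_*^{1/4}))$. Hence $\mathbb P(\mathsf A)\to1$.

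Work on $\mathsf A$, with $M$ large. If $K(\hat\delta,\hat J)\le0$, then (10) gives $M|\hat\delta|\le8Y$.

If $K(\hat\delta,\hat J)>0$, then $j=\hat J$ is at most $j_{\max}$, and (11) gives $M2^{-j}\le j_*^4$. Some draw of level $j$ satisfies $\|v_m-n_j\hat\delta+w_0\|<\epsilon_j$. Therefore

$$n_{\hat J}\,\hat\delta\in[w_0/2,\,3w_0/2]+\mathbb Z. \tag{13}$$

Suppose in addition that $\hat\delta<0$. Then $|\hat\delta|\ge1/(2n_j)$, and there is $\delta^*\in(0,3w_0|\hat\delta|]$ with $n_j(\delta^*-\hat\delta)\in\mathbb Z$. Since $K(\delta^*,j)=K(\hat\delta,j)$, optimality gives $R(\hat\delta)\ge R(\delta^*)$. By (10),

$$M|\hat\delta|/8\le2Y+3Dw_0M|\hat\delta|=2Y+0.03\,M|\hat\delta| .$$

In all cases, $M\hat\delta^-\le32Y$ on $\mathsf A$. With (12) and the Cauchy–Schwarz inequality,

$$M\,\mathbb E\hat\delta^-\le32\,\mathbb EY+C\Lambda\,\mathbb P(\mathsf A^c)^{1/2}=o(\Lambda).$$

*Step 4: a move occurs.* Let $\nu$ count the visits of level $j_*$ that start at times $1\le m\le M-b_{j_*}$. By stationarity, $\mathbb E\nu\ge1/4$ for large $M$. The conditional bound of Step 2 gives $\mathbb E\nu^2\le(1+4M2^{-j_*})\mathbb E\nu\le9\,\mathbb E\nu$. Hence $\mathbb P(\nu\ge1)\ge(\mathbb E\nu)^2/\mathbb E\nu^2\ge1/36$.

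Such a visit supplies $b_{j_*}$ draws. On $\mathsf A$, its offset has a representative $v\in[-w_0/4,w_0/4]$. For $\delta^*=(v+w_0)/n_{j_*}$, we have $K(\delta^*,j_*)\ge\Lambda/20-2$ and $DM\delta^*\le\Lambda/40$. So for large $M$,

$$R(\delta^*)+K(\delta^*,j_*)\ge\Lambda/40-2-Y>Y.$$

Since $R\le Y$, this forces $K(\hat\delta,\hat J)>0$. Then (13) gives $|\hat\delta|\ge w_0/(2n_{j_{\max}})$.

For a suitable constant $C_3$, we have $j_{\max}\le j_*+C_3$ with probability at least $0.99$. Thus $|\hat\delta|\ge c\Lambda/M$ with probability at least $1/36-0.01-o(1)$. □

#### 5.3.4 The trajectory

Let $\delta_k$ be the displacement at iteration $k\ge2$. Let $u_k=u_1+\delta_2+\dots+\delta_k\in\mathbb R$ be the lifted angle. Set

$$\eta_k=\delta_k-\mathbb 1_{\{|\delta_k|>1/3\}},\qquad m_k=\mathbb E[\eta_k\mid\mathcal F_{k-1}].$$

We have $|\delta_k|\le|\eta_k|\le3/2$ and $\eta_k^-\le\delta_k^-+\mathbb 1_{\{|\delta_k|>1/3\}}$. By Lemma 5, for all large $k$,

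$$m_k\ge\tfrac12\mathbb E[|\eta_k|\mid\mathcal F_{k-1}]\ge c\,\frac{(\log M_k)^\gamma}{M_k},\qquad\mathbb E[\eta_k^2\mid\mathcal F_{k-1}]\le3m_k .$$

Since (2) fails, $\sum_km_k=\infty$. The strong law for martingales gives $\sum_{k\le n}(\eta_k-m_k)=o(\sum_{k\le n}m_k)$ almost surely. Hence

$$u_n-\#\{k\le n:|\delta_k|>1/3\}\to+\infty. \tag{14}$$

Let $I$ be a closed interval of length $1/3$, and suppose that $u_k$ eventually avoids $I+\mathbb Z$. Then each translate of $I$ that is crossed requires its own step longer than $1/3$. The left side of (14) would be bounded above, which is a contradiction.

So $u_k$ visits both $[-1/6,1/6]+\mathbb Z$ and $[1/3,2/3]+\mathbb Z$ infinitely often. By (9), $\limsup\ell(\theta^k)\ge\kappa/4$ and $\liminf\ell(\theta^k)\le-\kappa/4$. □

### 5.4 Proof of Proposition 3

(a) Fix an integer $R\ge|\theta^0|$. Run the algorithm on $\Theta\cap\{|\theta|\le R+1\}$, using the same draws and minimisers as the original run for as long as that run stays in the ball of radius $R$. Theorem 1 applies to the new run. The two runs coincide on $\{\sup_k|\theta^k|\le R\}$, and the two functions $\sigma$ coincide on that ball. Taking the union over $R$ proves (a).

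(b) Consider one batch drawn at $\theta$. For $n\ge1$, let $\mathcal N_n$ be an $e^{-n}/M$-net of $\Theta\cap\{|\vartheta-\theta|\le e^n\}$, with $|\mathcal N_n|\le(3e^{2n}M)^d$. On this set, $|\nabla q_\vartheta|\le e^n\psi$, where $\psi=|\nabla\log p(\cdot,\theta)|+C\phi$ has bounded mean. The variable

$$X=\log\Big(1+\sum_{n\ge1}\frac{e^{-n}}{|\mathcal N_n|}\sum_{\vartheta\in\mathcal N_n}e^{-M\hat h(\vartheta)}\Big)$$

has mean at most $\log2$. For $|\vartheta-\theta|\le e^n$, we have $-M\hat h(\vartheta)\le X+n+\log|\mathcal N_n|+\bar\psi$. Consequently

$$W'=\sup_{\vartheta\in\Theta}\frac{-\hat h(\vartheta)}{\log(e+|\vartheta-\theta|)}\qquad\text{satisfies}\qquad\mathbb EW'\le\frac{C\log M}M .$$

By (2), the sum of $W'$ over all batches is almost surely finite. Choose $k_0$ such that its sum over the batches stored at time $k_0$ or drawn later is at most $c_0/2$. Put $R_k=\max_{j\le k}|\theta^j|$. At time $k\ge k_0$, each batch drawn so far has either been discarded or is still stored. So (4) and the definition of $U_k$ give

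$$c_0\log(1+|\theta^k|)-C\le\ell(\theta^k)\le U_{k_0}+\frac{c_0}2\log(e+2R_k).$$

Applied at the times when $|\theta^k|=R_k$, this shows that $R_k$ is bounded. □

### 5.5 Proof of Theorem 3

Put $\beta(M)=M^{1/(1+s)}$. For the statement with bounded $\phi_i$, put $\beta(M)=M/(\log M)^2$ instead. In both cases, the hypothesis gives $\beta(M_k)/\log k\to\infty$.

**Lemma 6.** *For each batch there is an event $\mathsf G$ such that, with $\beta=\beta(M)$,*

$$\mathbb P(\mathsf G^c)\le Ce^{-c\beta},\qquad\mathbb P(\Delta_M>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon\beta},\qquad\mathbb E\exp(c\beta W_M\mathbb 1_{\mathsf G})\le C .$$

*Proof.* In the first case, let $B=\beta^s=M/\beta$ and $\mathsf G=\{\max_m\phi(z^m)\le B\}$. By M5 and Markov's inequality for $V$, $\mathbb P(\mathsf G^c)\le CMe^{-c\beta}$. This gives the first bound.

On $\mathsf G$, each function $q$ in (7) has the same batch average as $q\mathbb 1_{\{\phi\le B\}}$. Their $\pi$-means differ by at most $\pi(V)/B$, which tends to zero. Lemma 2(b), applied to $\pm q\mathbb 1_{\{\phi\le B\}}$, gives the second bound.

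On $\mathsf G$, all $q_\vartheta(z^m)$ are at most $CB$. So (8) holds with truncation level $CB$ and with $b=O(B)$. Dividing by $B$, we find that $\Xi=\beta W_M\mathbb 1_{\mathsf G}$ satisfies

$$\Xi\le CX+\frac CB\sum_{m<b\wedge M}(\phi\wedge B)(z^m)+C .$$

By Lemma 2(b) with $\varepsilon=1$, a small multiple of the middle term has a bounded exponential moment. Since $\mathbb Ee^X\le CM^d$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{c_1\Xi}\le CM^d$ for some $c_1>0$.

It remains to remove the factor $M^d$. By Lemma 3,

$$\mathbb P(\Xi>1)\le\beta\,\mathbb E[W_M\wedge1]\le C(\log M)^2/B\le CM^{-c_2}$$

for some $c_2>0$. For $0<t\le c_1/2$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Ee^{t\Xi}\le e^t+(CM^{-c_2})^{1/2}(CM^d)^{t/c_1}.$$

This is bounded when $t$ is small enough.

If $\phi$ is bounded, let $\mathsf G$ be the whole space and take a constant truncation level. Lemma 2(b) gives $\mathbb P(\Delta_M>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon M}$. Inequality (8), with $b=O(\log M)$, gives $\beta W_M\le C(X+1)/\log M$. Jensen's inequality and $\mathbb Ee^X\le CM^d$ give the last bound. □

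Let $n_k=\lceil2(N/p)\log k\rceil$. Let $i_k$ be the smallest index maximising $\hat h_i^k(\theta^k)$. Almost surely, the following three properties hold.

**(P1)** $e_k\to0$. This follows from Lemma 6 and the Borel–Cantelli lemma.

**(P2)** $\sum_{j=k}^{k+n_k}\omega_j\to0$. Indeed, only finitely many batches fall outside their event $\mathsf G$, so we may replace each $W$ by $W\mathbb 1_{\mathsf G}$. Put $t_k=c\inf_{j\ge k}\beta(M_j)$, so that $t_k/\log k\to\infty$. By successive conditioning, the modified sum exceeds $\varepsilon$ with probability at most $C^{p(n_k+1)}e^{-\varepsilon t_k}$. This is summable in $k$.

**(P3)** For all large $k$, there is $j\in[k,k+n_k)$ with $i_j\in I_{j+1}$. Indeed, $i_j$ is $\mathcal F_j$-measurable, so this fails for a given $k$ with probability $(1-p/N)^{n_k}\le k^{-2}$.

Fix a trajectory with these properties. By (6) and compactness, $U_k$ is bounded. Suppose that it does not converge. The set of stationary values is compact and has empty interior. So there is an interval $[a,a']$, with $a<a'$, which lies in $(\liminf U_k,\limsup U_k)$ and contains no stationary value.

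We claim that, for some $\delta>0$,

$$\hat h^j_{i_j}(\theta^j)\ge\delta\quad\text{for all large }j\text{ with }U_j\in[a,a']. \tag{15}$$

Otherwise, by (P1), $H_j\to0$ along a subsequence with $U_j\in[a,a']$. By (6), any cluster point of $\theta^j$ along this subsequence is stationary and has its value in $[a,a']$. This is impossible.

Decrease $a'$ so that $a'-a\le\delta/2$. There are arbitrarily large $k\le k'$ such that

$$U_{k-1}<a,\qquad U_j\in[a,a']\ \text{ for }k\le j<k',\qquad U_{k'}>a' .$$

If $i_j\in I_{j+1}$ for some $j\in[k,k')$, then (4) and (15) give $U_{j+1}\le a'-\delta+e_j<a$, which is false. By (P3), it follows that $k'\le k+n_k$. Then (5) gives

$$a'-a<U_{k'}-U_{k-1}\le e_{k-1}+\sum_{j=k}^{k+n_k}\omega_j .$$

The right side tends to zero by (P1) and (P2), a contradiction. Hence $U_k$ converges, and Lemma 1 concludes the proof. □

### 5.6 Proofs of Theorem 4 and Proposition 2

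In all three examples, $\Theta=[0,1]$ and $f(z,\theta)=\exp(\theta T(z)-\theta^2/2)$, with $T\ge0$. The M-step is $\theta^k=\min(1,\bar T)$, where $\bar T$ is the batch average. Also

$$\ell'(\theta)=\theta-\pi_\theta(T),\qquad\ell''(\theta)=1-\operatorname{Var}_{\pi_\theta}(T).$$

We use the following fact. If $(x_k)$ is non-decreasing and $x_k\le C\log k$ infinitely often, then $\sum_ke^{-ax_k}=\infty$ for $0<a<1/C$. Indeed, the $k$-th partial sum is at least $ke^{-ax_k}$.

*Theorem 4(a).* Take $\mathsf Z=\{0,1,\dots\}$, $T(z)=z^s$ and $\mu(\{z\})=e^{-2T(z)-2z}$. For $\theta\in\Theta$, $\pi_\theta(z)$ decreases in $z$, and $\pi_\theta(z)/\pi_\theta(0)\le e^{-T(z)-2z}$. So $\pi_\theta(T)$ and $\pi_\theta(T^2)$ are at most $\sum_{z\ge1}e^{-2z}<1/2$. Thus $\ell$ is strongly convex and $\sigma(1)>0$.

Define

$$P_\theta(z,z-1)=1\quad(z\ge1),\qquad P_\theta(0,z)=\frac{\pi_\theta(z)-\pi_\theta(z+1)}{\pi_\theta(0)}\quad(z\ge0).$$

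This kernel preserves $\pi_\theta$, with $P_\theta(0,0)\ge1/2$ and $P_\theta(0,z)\le e^{-2z}$. For $a\in(0,1)$, take $V=Ce^{az}$ and the initial law given by $\lambda(\{z\ge n\})=e^{-2an}$. By Remark 1, M1–M6 hold with $\phi=1+T$.

Let $x_k=\lceil M_k^{1/(1+s)}\rceil\le M_k$. If the $k$-th batch starts at or above $2x_k$, its first $x_k$ draws are at least $x_k$. Then $\bar T\ge1$ and $\theta^k=1$. These starting events are independent, with probabilities $e^{-4ax_k}$. If (3) fails, their sum diverges for $a$ small. So $\theta^k=1$ infinitely often, almost surely. □

*Theorem 4(b).* Take $\mathsf Z=\{0,1\}$, $T(z)=z$, $\mu(\{0\})=1$ and $\mu(\{1\})=a$, with exact sampling. Then $\ell''\ge3/4$ and $\sigma(0)>0$. Given the past, $\theta^k=0$ with probability at least $(1+ae)^{-M_k}\ge e^{-3aM_k}$. Under either hypothesis, the sum of these bounds diverges for $a$ small. The conditional Borel–Cantelli lemma concludes. □

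*Proposition 2.* Use the construction for Theorem 4(a), with $T=\mathbb 1_{\{z\ge1\}}$ and $\lambda(\{z\ge n\})=(n+1)^{-1/2}$. The uniform errors for $\log f$ and $\nabla\log f$ both equal $|\bar T-\pi_\theta(T)|$.

In $M\,\mathbb E|\bar T-\pi_\theta(T)|$, the draws before the first visit to 0 contribute at most $\mathbb E\min(z^0,M)\le2\sqrt M$. The later draws contribute at most $C\sqrt M$, by Lemma 2(a) for the chain started at 0. So the sampler assumption of (Karimi et al., 2018) holds.

However, $\theta^k=1$ whenever the $k$-th batch starts at or above $M_k$. These events are independent, with probabilities $(M_k+1)^{-1/2}$. If (1) fails, infinitely many of them occur almost surely. □

## 6 Conclusion

We have identified the simulation schedules that guarantee almost-sure convergence of the mini-batch MCEM algorithm in three classes of models. The superquadratic growth imposed by (1) can be replaced by nearly linear growth for twice differentiable models, and by polylogarithmic growth for smooth models with light tails.

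The necessity statements concern whole classes, so a particular model or sampler may need fewer draws. Two questions remain open. For bounded derivatives, Theorems 3 and 4 leave a factor $(\log\log k)^2$ between the sufficient and the necessary growth. For MCMC on an unbounded parameter set, Proposition 3 gives convergence under (2) only along bounded trajectories.

## References

Adamczak, R. and Bednorz, W. (2015). Exponential concentration inequalities for additive functionals of Markov chains. *ESAIM: Probability and Statistics*, 19:440–481.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111:429–448.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *The Annals of Applied Probability*, 15:700–738.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer.

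Buser, E., Chung, J., Díaz, H., and Saibaba, A. K. (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.

Delyon, B., Lavielle, M., and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *The Annals of Statistics*, 27(1):94–128.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38.

Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *The Annals of Statistics*, 31(4):1220–1259.

Fort, G. and Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

Grinberg, E. L. (1985). On the smoothness hypothesis in Sard's theorem. *The American Mathematical Monthly*, 92:733–734.

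Karimi, B., Lavielle, M., and Moulines, E. (2018). On the convergence properties of the mini-batch EM and MCEM algorithms. Preprint.

Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. arXiv:1910.12521.

Karimi, B., Wai, H.-T., Moulines, E., and Li, P. (2022). Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. In *Algorithmic Learning Theory*, PMLR 167:606–637.

Kuhn, E., Matias, C., and Rebafka, T. (2019). Properties of the stochastic approximation EM algorithm with mini-batch sampling. arXiv:1907.09164.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2):829–855.

Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368.

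Neath, R. C. (2013). On convergence properties of the Monte Carlo EM algorithm. In *Advances in Modern Statistical Theory and Applications*, pages 43–62. Institute of Mathematical Statistics.

Ríos-Zertuche, R. (2020). Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Wei, G. C. G. and Tanner, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association*, 85(411):699–704.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23(2):339–362.
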